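\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\mathbf{\Sigma}^1_2}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The significance levels at which a Neyman-Pearson test for sublinear expectations exists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

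\textbf{Abstract}. We consider tests between two sublinear expectations generated by weakly compact families of probability measures on a compact metric space. Let $S$ be the set of significance levels at which an optimal Borel test exists, and $A$ the set of levels at which one exists in Peng's space $L_c^1$. We prove that a pair $A\subset S\subset(0,1)$ arises in this way if and only if $A$ is analytic and $S$ is $\Sig$. Every such pair is realized on $[0,1]$ by measures with at most three support points, and also by arbitrarily small contaminations of one fixed pair of equivalent measures. Hence no analytic or coanalytic condition characterizes the existence of an optimal Borel test. The number three is sharp: if all generating measures have at most two support points, then an optimal Borel test exists at every level.

\section{Introduction}

For two probability measures $P$ and $Q$, the Neyman-Pearson lemma makes two assertions. At each significance level $\alpha\in(0,1)$, some randomized test $X$ minimizes the Type II error $E_Q[1-X]$ subject to $E_P[X]\leq\alpha$. Moreover, every such test has the likelihood ratio form. This paper concerns the first assertion when $E_P$ and $E_Q$ are replaced by sublinear expectations.

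Huber and Strassen \cite{HS} obtained optimal tests for 2-alternating capacities. Cvitani\'c and Karatzas \cite{CK} and Rudloff and Karatzas \cite{RK} treated dominated families by duality. Sun and Ji \cite{SJ} derived the likelihood ratio form without assuming a reference measure, both for measurable tests and for tests in $L_c^1$. Their two representation theorems suppose that an optimal test exists, and their existence theorem requires a common dominating measure. Koning \cite{Ko} proved existence for an arbitrary null hypothesis against a simple alternative. Klein and K\"ostenberger \cite{KK} recovered compactness of the set of tests in a class of nondominated models by enlarging the $\sigma$-field. Larsson, Ruf and Ramdas \cite{LRR} computed the minimax risk for arbitrary hypotheses. They showed that for convex weakly compact hypotheses it is the infimum over continuous tests, and they suspected that in general it is not attained.

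It is therefore natural to ask how far the existence theorem of \cite{SJ} can be extended, and whether the existence assumptions there can be replaced by a necessary and sufficient condition. Some failures of existence are to be expected, in view of the work of Blackwell \cite{Bl} and of Mokobodzki and Talagrand \cite{Ta} on separating orthogonal families of measures. Our aim is to find all the ways in which existence can depend on $\alpha$.

For weakly compact families on a compact metric space, we give the complete answer in Theorem \ref{main}. The levels with an optimal test in $L_c^1$ form an analytic set. The levels with an optimal Borel test form a $\Sig$ set containing it. There is no other restriction, even if the minimal Type II error is the polynomial $(1-\alpha)(4-\alpha)/4$, and even if the two families are arbitrarily close in total variation to two simple hypotheses. For instance, an optimal Borel test may exist exactly at the algebraic levels, and one in $L_c^1$ exactly at the rational levels. It also follows that ZFC does not decide whether the levels with an optimal Borel test always form a Lebesgue measurable set.

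The closest complexity results that we know are combinatorial. Todor\v{c}evi\'c and Vidny\'anszky \cite{TV} proved that Borel 3-colorability is $\Sig$-complete, and Greb\'ik and Vidny\'anszky \cite{GV} proved the same for Borel solvability of linear equations over a finite field. As in \cite{GV}, we use Baire category to impose an infinitary condition through finitary constraints. Our reduction is direct and does not use the non-dominating sets of those papers. It rests on Christensen's theorem \cite{Ch} that a Borel finitely additive probability on $\N$ has no purely finitely additive part. With it, we code $A$ and $S$ by a compact system of linear inequalities depending on a parameter $t$. We then attach the inequalities with parameter $t$ to the tangent of the error curve at $t$, so that they must be solved exactly only when $\alpha=t$.

Section 2 states the problem. Section 3 proves the restrictions on the two sets of levels and then realizes all pairs satisfying them. Section 4 gives two existence results which show that the construction is sharp.

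\section{Problem Formulation}

Let $\Omega$ be a compact metric space with its Borel $\sigma$-field, and let $\N=\{1,2,\dots\}$. A \emph{test} is a Borel function $X:\Omega\to[0,1]$.

\begin{definition}
A compact pair $(\PP,\QQ)$ consists of two nonempty sets of probability measures on $\Omega$ which are compact for weak convergence. It generates the sublinear expectations
\[
\rho_1(X)=\sup_{P\in\PP}E_P[X],\qquad \rho_2(X)=\sup_{Q\in\QQ}E_Q[X].
\]
\end{definition}

Convexity is not required. Each element of the closed convex hull of $\PP$ is a mixture of elements of $\PP$, and likewise for $\QQ$. So passing to closed convex hulls does not change $\rho_1$ and $\rho_2$ on bounded Borel functions.

Put $\rho=\rho_1\vee\rho_2$. The space $L_c^1$ consists of the Borel functions $X$ such that $\rho(|X-X_n|)\to0$ for some continuous functions $X_n$. After identifying functions at distance zero, it is a Banach space \cite{DHP}. It is separable because $C(\Omega)$ is separable. For $\alpha\in(0,1)$, set
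\[
\beta(\alpha)=\inf\{\rho_2(1-X)\mid X\text{ is a test},\ \rho_1(X)\leq\alpha\}.
\]

\begin{definition}
A test $X$ is optimal at level $\alpha$ if $\rho_1(X)\leq\alpha$ and $\rho_2(1-X)=\beta(\alpha)$. We denote by $\Lambda_b$ the set of $\alpha\in(0,1)$ at which an optimal test exists, and by $\Lambda_c$ the set of $\alpha\in(0,1)$ at which an optimal test exists in $L_c^1$.
\end{definition}

Restricting the infimum to $L_c^1$ does not change $\beta$ (Lemma \ref{samevalue}). Thus $\alpha\in\Lambda_b$ is the standing assumption of \cite[Section 3]{SJ}, and $\alpha\in\Lambda_c$ is the existence assumption of \cite[Section 4.2]{SJ}.

\begin{problem}\label{prob}
Which pairs of sets are equal to $(\Lambda_c,\Lambda_b)$ for some compact pair?
\end{problem}

In Polish spaces, the \emph{analytic} sets are the projections of Borel sets, the \emph{coanalytic} sets are their complements, and the $\Sig$ sets are the projections of coanalytic sets. We refer to \cite{Ke} for the standard facts about them.

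We first give an elementary example in which $\Lambda_b\neq(0,1)$.

\begin{example}\label{ex32}
Let $\Omega=\{0,1\}^{\N}$, whose points we regard as subsets of $\N$. Let
\begin{align*}
\PP&=\{\tfrac13(\delta_a+\delta_b+\delta_c)\mid a,b,c\text{ are pairwise disjoint}\},\\
\QQ&=\{\tfrac12(\delta_a+\delta_b)\mid a\cup b\text{ omits at most one integer}\}.
\end{align*}
This is a compact pair. The tests $X_n(a)=|a\cap\{1,\dots,n\}|/n$ show that $\beta(1/3)\leq1/2$.

Suppose that $X$ is optimal at level $1/3$. Then $X(a)+X(a^c)+X(\emptyset)\leq1\leq X(a)+X(a^c)$, so $X(a^c)=1-X(a)$. For $n\notin a$, applying both constraints to $a$ and $(a\cup\{n\})^c$ gives $X(a\cup\{n\})=X(a)$. By the topological zero-one law, $X$ is constant on a comeager set. The constant is $1/2$, since complementation is a homeomorphism. All three parts of a generic partition of $\N$ into three sets lie in this comeager set. Hence $\rho_1(X)\geq1/2$, a contradiction.
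\end{example}

\section{Properties and realization of the sets of levels}

\subsection{Properties of the sets of levels}

The first lemma uses the minimax argument of \cite[Theorem 1.8]{LRR}.

\begin{lemma}\label{samevalue}
For a compact pair, the infimum defining $\beta(\alpha)$ is unchanged if only continuous tests are allowed.
\end{lemma}

\begin{proof}
Let $X_0$ be a test with $\rho_1(X_0)\leq\alpha$. For a test $X$, define $H_X$ on the compact space $D=\PP\sqcup\QQ$ by
\[
H_X(P)=E_P[X]-\alpha,\qquad H_X(Q)=E_Q[1-X]-\rho_2(1-X_0).
\]
Then $H_{X_0}\leq0$. Given a probability measure $m$ on $D$, approximate $X_0$ by continuous tests in $L^1$ of the mixture $\int R\,m(dR)$. This gives $\inf_X\int H_X\,dm\leq0$, where $X$ ranges over continuous tests. For these $X$, the integral is affine in each variable and weakly continuous in $m$. By the minimax theorem, for each $\eta>0$ some continuous test $X$ satisfies $H_X\leq\eta$ on $D$. Replace $X$ by $\alpha X/(\alpha+\eta)$ and let $\eta\to0$.
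\end{proof}

\begin{proposition}\label{upper}
For every compact pair, $\Lambda_c$ is analytic, $\Lambda_b$ is $\Sig$, and $\Lambda_c\subset\Lambda_b$.
\end{proposition}

\begin{proof}
The inclusion is clear. The function $\beta$ is convex, hence continuous on $(0,1)$. Therefore the conditions
\[
\rho(X^-)=\rho((X-1)^+)=0,\qquad\rho_1(X)\leq\alpha,\qquad\rho_2(1-X)\leq\beta(\alpha)
\]
define a closed subset of $(0,1)\times L_c^1$. Its projection is $\Lambda_c$.

Let $\ell$ be Lebesgue measure on $[0,1]$. The tests are exactly the functions $\omega\mapsto\ell(B_\omega)$ with $B\subset\Omega\times[0,1]$ Borel. By \cite[35.5]{Ke}, there are a coanalytic set $D$ of codes, an analytic set $\Gamma$ and a coanalytic set $\Gamma'$ such that $\Gamma_d=\Gamma'_d$ for $d\in D$, and these sections run through all Borel subsets of $\Omega\times[0,1]$. Thus $\alpha\in\Lambda_b$ if and only if some $d\in D$ satisfies
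\[
(P\otimes\ell)(\Gamma_d)\leq\alpha,\qquad(Q\otimes\ell)((\Gamma'_d)^c)\leq\beta(\alpha)\qquad\text{for all }P\in\PP,\ Q\in\QQ.
\]
For any analytic set $\Delta$, the set $\{(\mu,d,r)\mid\mu(\Delta_d)>r\}$ is analytic \cite[29.26]{Ke}. So the displayed condition is coanalytic in $(\alpha,d)$, and $\Lambda_b$ is $\Sig$.
\end{proof}

\subsection{Coding by linear inequalities}

\begin{definition}
A system $(Z,T,U)$ consists of

(i) a nonempty compact metric space $Z$ with a continuous involution $z\mapsto-z$;

(ii) a closed set $T\subset Z^3$, invariant under $(z_1,z_2,z_3)\mapsto(-z_1,-z_2,-z_3)$, whose first projection is $Z$;

(iii) a closed set $U\subset[0,1]\times Z\times[-1,1]$.

A function $f:Z\to\R$ is called additive if it is bounded and odd, and $f(z_1)+f(z_2)+f(z_3)=0$ on $T$. An additive $f$ is an $\alpha$-solution if $f(z)\leq c$ whenever $(\alpha,z,c)\in U$. An additive $f$ is $(\alpha,\eta)$-feasible if $|f|\leq1$ and
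\[
f(z)\leq c+(t-\alpha)^2+\eta\qquad\text{for all }(t,z,c)\in U.
\]
\end{definition}

Let $u_k\in\{0,1\}^{\N}$ be the indicator of $\{k,k+1,\dots\}$. The next lemma is essentially due to Christensen \cite{Ch}. We include a proof.

\begin{lemma}\label{baire}
If $\mu:\{0,1\}^{\N}\to\R$ is Borel, and finitely additive as a set function on $\N$, then $\mu(u_k)\to0$.
\end{lemma}

\begin{proof}
Let $\eta>0$. For some interval $J$ of length $\eta$, the set $\mu^{-1}(J)$ is nonmeager. It is then comeager in a cylinder $[s]$, where $s$ has length $n$, say. Fix $k>n$, and let $D$ be the set of $(x^1,\dots,x^4)\in[s]^4$ with $x^1+x^2-x^3-x^4=u_k$. This is a product of nonempty finite sets, and at every coordinate beyond $n$ each $x^i$ can take both values. Hence the four projections $D\to[s]$ are continuous and open. By the Baire category theorem, some point of $D$ has $\mu(x^i)\in J$ for all $i$. Finite additivity gives
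\[
|\mu(u_k)|=|\mu(x^1)+\mu(x^2)-\mu(x^3)-\mu(x^4)|\leq2\eta.
\]
\end{proof}

\begin{proposition}\label{coding}
Let $A\subset S\subset(0,1)$, where $A$ is analytic and $S$ is $\Sig$. There is a system with the following properties for every $\alpha\in(0,1)$.

(a) For every $\eta>0$, there is a continuous $(\alpha,\eta)$-feasible function.

(b) If $\alpha\in S$ (resp.\ $\alpha\in A$), there is a Borel (resp.\ continuous) $(\alpha,0)$-feasible function.

(c) If there is a Borel (resp.\ continuous) $\alpha$-solution, then $\alpha\in S$ (resp.\ $\alpha\in A$).
\end{proposition}

\begin{proof}
\emph{Step 1: the system.} Let $C$ be the middle-thirds Cantor set. Let $Y=Y_0\sqcup Y_1$ consist of two copies of $C$, where points of different copies are at distance $1$. Finite products carry the maximum metric, and the distance to the empty set is $1$.

Every analytic set is the projection along $C$ of a $G_\delta$ set, and every $\Sig$ set is the projection along $C$ of a coanalytic set. So there are closed sets $F_n\subset[0,1]\times Y_0$ and increasing closed sets $G_k\subset[0,1]\times Y_1\times C$ such that
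\begin{align}
t\in A&\iff\exists y\in Y_0\ \ \forall n\ \ (t,y)\notin F_n,\label{defA}\\
t\in S&\iff\exists y\in Y_1\ \ \forall w\in C\ \ \exists k\ \ (t,y,w)\in G_k.\label{defS}
\end{align}
Let $W$ be the compact space of nonempty compact subsets of $Y_1\times C$, with the Hausdorff metric. Write $B'$ for the projection of $B\in W$ to $Y_1$. Fix distinct elements $B_1,B_2,\dots$ of $W$. For $t\in[0,1]$, $y\in Y$, $B\in W$ and $k\in\N$, set
\begin{align*}
\psi_k(t,y)&=\sum_{n\geq1}2^{-n}\bigl(1-k\dist((t,y),F_n)\bigr)^+,\\
\chi_k(B,y)&=\bigl(1-k\dist(y,B')\bigr)^+,\\
d_k(t,B)&=\dist(\{t\}\times B,\,G_k),
\end{align*}
where the last distance is the least distance between points of the two sets. These functions are continuous, take values in $[0,1]$, and are nonincreasing in $k$. The first two are $k$-Lipschitz in $y$, and the third is $1$-Lipschitz in $t$. Moreover, $\psi_k=0$ for $y\in Y_1$, $\chi_k=0$ for $y\in Y_0$, and $\psi_k\downarrow\sum_n2^{-n}I_{F_n}$.

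Let $\Phi$ be the set of $1$-Lipschitz functions $Y\to[-1,1]$, which is compact in the uniform norm. Put
\[
Z=W\times\Phi\times[-1,1]^{\N},\qquad-(B,\varphi,v)=(B,-\varphi,-v),
\]
with the product topology. Let $T$ consist of the triples $(B^i,\varphi^i,v^i)_{i\leq3}$ such that $\sum_i\varphi^i=0$, $\sum_iv^i=0$, and either $B^1=B^2=B^3$ or $v^1=v^2=v^3=0$. This set satisfies (ii).

We describe $U$ by writing its elements $(t,z,c)$ as inequalities $f(z)\leq c$. For each $t$, they are the following, where $B$ ranges over $W$ and $k$ over $\N$:
\begin{align}
&f(B,-1,0)\leq-\tfrac12,\qquad f(B,\varphi,0)\leq0&&\text{for }\varphi\in\Phi,\ \varphi\leq0;\label{U0}\\
&f(B,\,r\psi_k(t,\cdot),\,-ru_k)\leq0&&\text{with }r=1/k;\label{U1}\\
&f(B,\,r\chi_k(B,\cdot),\,-ru_k)\leq0&&\text{with }r=d_k(t,B)^2/k;\label{U2}\\
&f(B_k,\,rI_{Y_1},\,-ru_k)\leq0&&\text{with }r=1/k.\label{U3}
\end{align}
The triples in \eqref{U0} form a compact set, and so do those in \eqref{U1}--\eqref{U3} for fixed $k$. Since $r\leq1/k$, every limit with $k\to\infty$ has the form $(t,(B,0,0),0)$, which occurs in \eqref{U0}. Hence $U$ is closed.

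\emph{Step 2: proof of (a) and (b).} Given $y\in Y$ and Borel functions $1\geq b_1\geq b_2\geq\cdots$ on $W$ which tend pointwise to $0$, define
\[
f(B,\varphi,v)=\frac12\Bigl(\varphi(y)+\sum_{j\geq1}\bigl(b_j(B)-b_{j+1}(B)\bigr)v_j\Bigr).
\]
This function is Borel and additive, and it satisfies $|f|\leq1$ and \eqref{U0}. It is continuous if the $b_j$ are constants. The left sides of \eqref{U1}--\eqref{U3} are given by
\begin{equation}\label{excess}
f(B,r\varphi,-ru_k)=\frac r2\bigl(\varphi(y)-b_k(B)\bigr).
\end{equation}

For (a), take any $y$, and let $b_k=1$ for $k\leq n$ and $b_k=0$ for $k>n$. Then \eqref{excess} is at most $1/n$ in all cases.

If $\alpha\in A$, take $y\in Y_0$ as in \eqref{defA} and put
\[
b_k=\max\{\psi_k(t,y)\mid t\in[0,1],\ (t-\alpha)^2\leq1/k\}.
\]
These constants are nonincreasing, and $\lim_kb_k\leq\psi_j(\alpha,y)$ for every $j$. So $b_k\to0$. The inequalities \eqref{U2} and \eqref{U3} hold because $y\in Y_0$. The inequality \eqref{U1} holds if $(t-\alpha)^2\leq1/k$, and otherwise its left side is at most $1/k<(t-\alpha)^2$. Thus $f$ is continuous and $(\alpha,0)$-feasible.

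If $\alpha\in S$, take $y\in Y_1$ as in \eqref{defS}. Let $b_k$ be the indicator of the Borel set
\[
\{B\in W\mid d_k(\alpha,B)\chi_k(B,y)>0\}\cup\{B_j\mid j\geq k\}.
\]
These sets decrease. If $y\notin B'$, then $\chi_k(B,y)=0$ for large $k$. If $y\in B'$, then $d_k(\alpha,B)=0$ for large $k$ by \eqref{defS}. So $b_k\to0$ pointwise. Now \eqref{U1} holds because $y\in Y_1$, and \eqref{U3} holds because $b_k(B_k)=1$. The inequality \eqref{U2} can fail only if $d_k(\alpha,B)=0$, and then its left side is at most $r\leq(t-\alpha)^2$. Thus $f$ is $(\alpha,0)$-feasible.

\emph{Step 3: proof of (c).} Let $f$ be a Borel $\alpha$-solution. Oddness gives $f(B,0,0)=0$. By the definition of $T$, the function $g(\varphi)=f(B,\varphi,0)$ does not depend on $B$, and
\[
f(B,\varphi,v)=g(\varphi)+g_B(v),\qquad\text{where }g_B(v)=f(B,0,v).
\]
Both $g$ and $g_B$ preserve sums which stay in their domains. Being bounded, they are also homogeneous under scalars in $[-1,1]$. Hence $g$ extends to a linear functional on the Lipschitz functions, which is positive by \eqref{U0}. By density and the Riesz theorem, $g(\varphi)=\int\varphi\,d\nu$ for a finite Borel measure $\nu$ on $Y$, and $\nu(Y)\geq1/2$. By Lemma \ref{baire},
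\begin{equation}\label{tail}
g_B(u_k)\to0\qquad\text{for every }B\in W.
\end{equation}

From \eqref{U1} we get $\int\psi_k(\alpha,y)\,\nu(dy)\leq g_B(u_k)\to0$. So $(\alpha,y)\notin\bigcup_nF_n$ for $\nu$-almost every $y$. Therefore
\begin{equation}\label{Y0}
\nu(Y_0)>0\quad\Longrightarrow\quad\alpha\in A.
\end{equation}

Suppose that $\alpha\notin S$. Then $\nu(Y_1)>0$ by \eqref{Y0}. By \eqref{defS}, the Borel set $\{(y,w)\mid(\alpha,y,w)\notin\bigcup_kG_k\}$ projects onto $Y_1$. The Jankov-von Neumann theorem \cite[18.1]{Ke} provides a $\nu$-measurable selection $y\mapsto w(y)$ from this set. By Lusin's theorem, its restriction to some compact set of positive measure is continuous. The graph of this restriction is an element $B\in W$ with $\nu(B')>0$ and $d_k(\alpha,B)>0$ for every $k$. Dividing \eqref{U2} by $r>0$, we obtain
\[
0<\nu(B')\leq\int\chi_k(B,y)\,\nu(dy)\leq g_B(u_k)\qquad\text{for all }k.
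\]
This contradicts \eqref{tail}, so $\alpha\in S$.

Finally, let $f$ be continuous, hence uniformly continuous. Since $u_k\to0$ in the product topology, \eqref{U3} gives
\[
\nu(Y_1)\leq f(B_k,0,u_k)-f(B_k,0,0)\to0.
\]
So $\nu(Y_0)>0$, and $\alpha\in A$ by \eqref{Y0}.
\end{proof}

\subsection{Realization of the sets of levels}

We now turn a system $(Z,T,U)$ into a testing problem. The function
\[
h(\alpha)=\frac{(1-\alpha)(4-\alpha)}4
\]
is strictly convex and strictly decreasing on $[0,1]$. For $t\in[0,1]$, set
\[
p_t=1-\frac{2(1-t)^2}{5-2t},\qquad q_t=\frac{5-2t}8,\qquad\varepsilon_t=\frac{(1-t)^2}{10}.
\]
Then $3/5\leq p_t\leq1-\varepsilon_t$, $0<q_t\leq5/8$ and $q_t(1+p_t)=1-t^2/4$. The tangent of $h$ at $t$ is
\begin{equation}\label{tangent}
q_t(1+p_t-2\alpha)=h(\alpha)-\tfrac14(t-\alpha)^2.
\end{equation}

Let $\Omega_0$ be the space $[0,1]\times Z\times\{0,1\}$ with two isolated points $o_0,o_1$ added. Let $\PP_0$ consist of the following measures, for all $t\in[0,1]$:
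\begin{align}
&\tfrac13\bigl(\delta_{(t,z_1,0)}+\delta_{(t,z_2,0)}+\delta_{(t,z_3,0)}\bigr),&&(z_1,z_2,z_3)\in T;\label{P1}\\
&\tfrac{p_t}2\bigl(\delta_{(t,z,1)}+\delta_{(t,-z,1)}\bigr)+(1-p_t)\delta_{o_0},&&z\in Z;\label{P2}\\
&\tfrac{p_t}{1+\varepsilon_tc}\,\delta_{(t,z,1)}+\bigl(1-\tfrac{p_t}{1+\varepsilon_tc}\bigr)\delta_{o_0},&&(t,z,c)\in U.\label{P3}
\end{align}
Let $\QQ_0$ consist of the measures
\begin{equation}\label{Q}
q_t\delta_{(t,z,0)}+q_tp_t\delta_{(t,z,1)}+\tfrac{t^2}4\delta_{o_1},\qquad t\in[0,1],\ z\in Z.
\end{equation}
These are probability measures with at most three support points. Both families are continuous images of compact sets, hence compact. For any function $X:\Omega_0\to[0,1]$, measurable or not, put
\[
\sigma_1(X)=\sup_{P\in\PP_0}E_P[X],\qquad\sigma_2(X)=\sup_{Q\in\QQ_0}E_Q[X].
\]

\begin{lemma}\label{decode}
Let $\alpha\in(0,1)$, and let $X:\Omega_0\to[0,1]$ satisfy $\sigma_1(X)\leq\alpha$. Then $\sigma_2(1-X)\geq h(\alpha)$. If equality holds, then
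\[
f_X(z)=\frac1{\varepsilon_\alpha}\Bigl(\frac{p_\alpha}\alpha X(\alpha,z,1)-1\Bigr)
\]
is an $\alpha$-solution.
\end{lemma}

\begin{proof}
Write $f=f_X$, and define $g$ by $X(\alpha,z,0)=\alpha(1-\varepsilon_\alpha g(z))$. Both functions are bounded. We use the measures with $t=\alpha$ and discard the nonnegative contributions of $o_0$ and $o_1$. From \eqref{P1}--\eqref{P3},
\begin{equation}\label{three}
\sum_{i=1}^3g(z_i)\geq0\ \text{ on }T,\qquad f(z)+f(-z)\leq0,\qquad f(z)\leq c\ \text{ if }(\alpha,z,c)\in U.
\end{equation}
From \eqref{Q} and \eqref{tangent},
\[
\sigma_2(1-X)\geq h(\alpha)+\alpha q_\alpha\varepsilon_\alpha\bigl(g(z)-f(z)\bigr)\qquad\text{for all }z\in Z.
\]
For $(z_1,z_2,z_3)\in T$, the six numbers $(g-f)(\pm z_i)$ have a nonnegative sum by \eqref{three}. This proves the inequality.

If equality holds, then $g\leq f$ on $Z$. So $\sum_if(z_i)\geq0$ and $\sum_if(-z_i)\geq0$ on $T$. As $f(z_i)+f(-z_i)\leq0$ for each $i$, all these inequalities are equalities. Every point of $Z$ occurs in a triple, so $f$ is additive. By \eqref{three}, it is an $\alpha$-solution.
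\end{proof}

\begin{lemma}\label{encode}
Let $\alpha\in(0,1)$ and $\eta\in[0,1]$. If there is a Borel (resp.\ continuous) $(\alpha,\eta)$-feasible function $f$, then there is a Borel (resp.\ continuous) test $X$ on $\Omega_0$ with $\sigma_1(X)\leq\alpha$ and $\sigma_2(1-X)\leq h(\alpha)+\eta$.
\end{lemma}

\begin{proof}
Set
\[
\theta_t=\varepsilon_t\wedge\frac{(1-\alpha)^2}5,\qquad s_t=\frac{3(t-\alpha)^2+\eta}{10}.
\]
Define $X(o_0)=0$, $X(o_1)=1$ and
\[
X(t,z,0)=\alpha\bigl(1-\theta_tf(z)\bigr),\qquad
X(t,z,1)=1\wedge\frac\alpha{p_t}\bigl(1+\theta_tf(z)-s_t\bigr).
\]
Since $\theta_t+s_t\leq1/2$ and $\alpha(1+\theta_t)\leq\alpha(2-\alpha)\leq1$, this is a test. It is continuous if $f$ is.

By additivity of $f$, the expectation of $X$ under \eqref{P1} and \eqref{P2} is at most $\alpha$. The inequality $(1-t)^2\leq2(1-\alpha)^2+2(t-\alpha)^2$ gives $0\leq\varepsilon_t-\theta_t\leq(t-\alpha)^2/5$. So, for $(t,z,c)\in U$,
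\[
\theta_tf(z)\leq\varepsilon_tf(z)+\frac{(t-\alpha)^2}5
\leq\varepsilon_tc+\frac{(t-\alpha)^2+\eta}{10}+\frac{(t-\alpha)^2}5=\varepsilon_tc+s_t.
\]
Hence the expectation under \eqref{P3} is also at most $\alpha$.

The expectation of $1-X$ under \eqref{Q} is the larger of the two numbers
\[
q_t\bigl(1-\alpha+\alpha\theta_tf(z)\bigr)\qquad\text{and}\qquad q_t(1+p_t-2\alpha+\alpha s_t).
\]
The first is at most $\frac58\cdot\frac65(1-\alpha)=\frac34(1-\alpha)\leq h(\alpha)$. By \eqref{tangent}, the second is at most
\[
h(\alpha)-\tfrac14(t-\alpha)^2+\tfrac3{16}(t-\alpha)^2+\tfrac1{16}\eta\leq h(\alpha)+\eta.
\]
\end{proof}

Let $P_*$ be Lebesgue measure on $[0,1]$, and let $Q_*$ have density $(5-2x)/4$. By the classical Neyman-Pearson lemma, $I_{[0,\alpha]}$ is optimal for $P_*$ against $Q_*$ at level $\alpha$, and its Type II error is $h(\alpha)$. We can now answer Problem \ref{prob}.

\begin{theorem}\label{main}
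For $A,S\subset(0,1)$, the following are equivalent.

(i) Some compact pair on a compact metric space has $\Lambda_c=A$ and $\Lambda_b=S$.

(ii) $A$ is analytic, $S$ is $\Sig$, and $A\subset S$.

(iii) There is a compact pair $(\PP_1,\QQ_1)$ on $[0,1]$, consisting of measures with at most three support points, such that for every $\lambda\in(0,1]$ the compact pair
\begin{equation}\label{mix}
\PP=\{(1-\lambda)P_*+\lambda P\mid P\in\PP_1\},\qquad\QQ=\{(1-\lambda)Q_*+\lambda Q\mid Q\in\QQ_1\}
\end{equation}
has $\beta=h$, $\Lambda_c=A$ and $\Lambda_b=S$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition \ref{upper}. Assume (ii). Take the system of Proposition \ref{coding} and the corresponding $\Omega_0$, $\PP_0$ and $\QQ_0$. Choose a continuous surjection $\pi:C\to\Omega_0$. Let $\PP_1$ (resp.\ $\QQ_1$) be the set of probability measures on $C\subset[0,1]$ which have at most three support points and whose image under $\pi$ belongs to $\PP_0$ (resp.\ $\QQ_0$). These sets are nonempty and weakly compact. Fix $\lambda\in(0,1]$ and $\alpha\in(0,1)$, and consider the pair \eqref{mix}.

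\emph{Step 1: construction of tests.} Let $X_0$ be a test given by Lemma \ref{encode}. Put $X=X_0\circ\pi$ on $C$ and $X=I_{[0,\alpha]}$ outside $C$. Since $C$ is Lebesgue null,
\[
\rho_1(X)\leq\alpha,\qquad\rho_2(1-X)\leq h(\alpha)+\eta.
\]
If $X_0$ is continuous, then $X\in L_c^1$. Indeed, choose compact sets $D_n\subset[0,1]\setminus(C\cup\{\alpha\})$ with $P_*(D_n)\to1$. By Tietze's theorem, there are continuous tests $X_n$ equal to $X$ on $C\cup D_n$, and $\rho(|X-X_n|)\leq\frac54P_*(D_n^c)\to0$.

Proposition \ref{coding}(a) now gives $\beta(\alpha)\leq h(\alpha)$. By Proposition \ref{coding}(b), if $\alpha\in S$, then some test of level $\alpha$ has Type II error at most $h(\alpha)$. If $\alpha\in A$, this test can be taken in $L_c^1$.

\emph{Step 2: the lower bound.} Let $X$ be a test on $[0,1]$ with $\rho_1(X)\leq\alpha$. Put
\[
a_*=E_{P_*}[X],\qquad a=\sup_{P\in\PP_1}E_P[X],\qquad e=\sup_{Q\in\QQ_1}E_Q[1-X].
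\]
For $\omega\in\Omega_0$, let $\overline X(\omega)$ and $\underline X(\omega)$ be the supremum and the infimum of $X$ over $\pi^{-1}(\omega)$. Each atom of a measure in $\PP_0$ or $\QQ_0$ may be lifted to any of its preimages. Therefore
\begin{equation}\label{lift}
\sigma_1(\underline X)\leq\sigma_1(\overline X)\leq a,\qquad
\sigma_2(1-\overline X)\leq\sigma_2(1-\underline X)\leq e.
\end{equation}
Lemma \ref{decode} gives $e\geq h(a)$ when $0<a<1$. The case $a=0$ follows by letting the level in that lemma tend to $0$, and the case $a=1$ is trivial. As $(1-\lambda)a_*+\lambda a\leq\alpha$, we obtain
\begin{equation}\label{chain}
\rho_2(1-X)\geq(1-\lambda)h(a_*)+\lambda e\geq(1-\lambda)h(a_*)+\lambda h(a)\geq h(\alpha).
\end{equation}
Together with Step 1, this proves $\beta=h$, $S\subset\Lambda_b$ and $A\subset\Lambda_c$.

\emph{Step 3: the reverse inclusions.} Let $X$ be optimal, so that equality holds throughout \eqref{chain}. Since $h$ is strictly convex and strictly decreasing, $a=\alpha$ and $e=h(\alpha)$. By \eqref{lift} and Lemma \ref{decode}, both $f_{\underline X}$ and $f_{\overline X}$ are $\alpha$-solutions. They are odd and $f_{\underline X}\leq f_{\overline X}$, so they are the same function $f$.

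Let $C_\alpha=\pi^{-1}(\{\alpha\}\times Z\times\{1\})$, and let $\zeta:C_\alpha\to Z$ be the continuous surjection induced by $\pi$. We have shown that
\[
f\circ\zeta=\frac1{\varepsilon_\alpha}\Bigl(\frac{p_\alpha}\alpha X-1\Bigr)\quad\text{on }C_\alpha.
\]
For a Borel set $J\subset\R$, both $f^{-1}(J)$ and its complement are thus images of Borel sets under $\zeta$. By Souslin's theorem, $f$ is Borel. Proposition \ref{coding}(c) gives $\alpha\in S$.

Suppose in addition that $X\in L_c^1$. By \eqref{P2}, every point of $C_\alpha$ has mass at least $3\lambda/10$ under some measure in $\PP$. So convergence in $L_c^1$ implies uniform convergence on $C_\alpha$, and the restriction of $X$ to $C_\alpha$ is continuous. Since $C_\alpha$ is compact, $\zeta$ is a quotient map, and $f$ is continuous. Proposition \ref{coding}(c) gives $\alpha\in A$.
\end{proof}

\begin{corollary}
(a) There is a compact pair on $[0,1]$ for which $\Lambda_b$ is $\Sig$-complete. Hence the set of triples $(\PP,\QQ,\alpha)$ admitting an optimal test is neither analytic nor coanalytic, where compact sets of measures carry the Hausdorff topology.

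(b) If ZFC is consistent, it neither proves nor refutes that $\Lambda_b$ is Lebesgue measurable for every compact pair on $[0,1]$.
\end{corollary}

\begin{proof}
For (a), take $A=\emptyset$ and a $\Sig$-complete set $S$. Such a set is neither analytic nor coanalytic, and both properties pass to sections. For (b), Theorem \ref{main} shows that the statement is equivalent to the measurability of all $\Sig$ subsets of $(0,1)$. This fails if $V=L$, and it holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ \cite[Chapters 25 and 26]{Je}.
\end{proof}

The next example shows that $\beta$ carries no information about existence in the pairs \eqref{mix}.

\begin{example}
The choice $A=S=(0,1)$ gives an optimal test in $L_c^1$ at every level. The choice $A=S=\emptyset$ gives no optimal test at any level. One may also take for $A$ the rational numbers and for $S$ the algebraic numbers in $(0,1)$. In all three cases $\beta=h$, and the two families can be taken arbitrarily close in total variation to $P_*$ and $Q_*$.
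\end{example}

The non-attainment suspected in \cite{LRR} occurs even under the convexity and compactness assumptions of Theorem 1.8 of that paper.

\begin{example}
Take the closed convex hulls of the families \eqref{mix}. The function $a+h(a)$ has its unique minimum $15/16$ on $[0,1]$ at $a=1/2$. So the minimax risk $\inf_X\{\rho_1(X)+\rho_2(1-X)\}$ equals $15/16$, and it is attained if and only if $1/2\in S$.
\end{example}

\begin{remark}
It matters that tests are measurable for the given $\sigma$-field, as in \cite{SJ,LRR}. Under the continuum hypothesis, Mokobodzki's medial limit \cite{Me} of a minimizing sequence is a universally measurable function attaining $\beta(\alpha)$.
\end{remark}

\section{Existence for some special sublinear expectations}

\subsection{Measures with two support points}

With $\lambda=1$, Theorem \ref{main} uses only measures with at most three support points. We show that three cannot be replaced by two. The midpoint property used below is a known fact about finite systems with two variables per inequality (see \cite{CM} for such systems). Its use here is that the midpoint is a Borel function.

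\begin{theorem}\label{two}
If every measure in a compact pair $(\PP,\QQ)$ has at most two support points, then $\Lambda_b=(0,1)$.
\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$. Maximize $\inf_{Q\in\QQ}E_Q[X]$ over all functions $X\in[0,1]^\Omega$, measurable or not, such that $E_P[X]\leq\alpha$ for all $P\in\PP$. In the product topology, the constraint set is compact and the objective is upper semicontinuous and concave. So the maximum $\gamma$ is attained on a nonempty compact convex set $\mathcal K$. Put
\[
u(x)=\max_{X\in\mathcal K}X(x),\qquad l(x)=\min_{X\in\mathcal K}X(x),\qquad X^*=\frac{u+l}2.
\]
It suffices to prove that $X^*\in\mathcal K$ and that $X^*$ is Borel.

Let $P\in\PP$ be carried by $\{x,y\}$. Choose $X,X'\in\mathcal K$ with $X(x)=u(x)$ and $X'(y)=u(y)$. Then $(X+X')/2\geq X^*$ at both $x$ and $y$, so $E_P[X^*]\leq\alpha$. The same argument with $l$ gives $E_Q[X^*]\geq\gamma$ for $Q\in\QQ$. Hence $X^*\in\mathcal K$.

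Let $M$ be the compact set of pairs $(P,\alpha)$ and $(-Q,-\gamma)$ with $P\in\PP$ and $Q\in\QQ$. Then $\mathcal K$ is defined in $[0,1]^\Omega$ by the constraints $\int X\,d\mu\leq b$, $(\mu,b)\in M$. Let $M_n$ be the compact set of linear combinations of $n$ elements of $M$ with coefficients in $[0,n]$. We claim that, for $s=\pm1$,
\begin{equation}\label{dual}
\max_{X\in\mathcal K}sX(x)=\inf_n\ \inf_{(\mu,b)\in M_n}\bigl\{b+(s\delta_x-\mu)^+(\Omega)\bigr\}.
\end{equation}
The inequality $\leq$ follows from $sX(x)\leq b+\int X\,d(s\delta_x-\mu)$. Conversely, suppose that the left side is less than $c$. By compactness of $[0,1]^\Omega$, finitely many constraints already imply $sX(x)<c$. They involve finitely many coordinates. Linear programming duality then gives $(\mu,b)$ in some $M_n$ with $b+(s\delta_x-\mu)^+(\Omega)<c$. This proves \eqref{dual}.

The expression in braces is the supremum of $b+sg(x)-\int g\,d\mu$ over continuous tests $g$. So it is lower semicontinuous in $(x,\mu,b)$, and its infimum over the compact set $M_n$ is lower semicontinuous in $x$. By \eqref{dual}, $u$ and $l$ are Borel.
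\end{proof}

Example \ref{ex32} shows that it is not enough to impose the two-point condition on $\QQ$ alone.

\subsection{The assumptions (H1) and (H2)}

Sun and Ji \cite{SJ} obtain the form of an optimal test under two assumptions on sequences of measurable sets $D_n\downarrow\emptyset$. Assumption (H1) is that, for each such sequence, at least one of the limits $\lim_n\rho_i(I_{D_n})$, $i=1,2$, is zero. Assumption (H2) is that both limits are always less than $1$.

For the pair \eqref{mix}, both limits are at most $\lambda$. So all the behavior in Theorem \ref{main} occurs under (H2), even if the constant $1$ is replaced by an arbitrarily small positive number. It does not occur under (H1). The proof is the Koml\'os argument of \cite[Section 4.1]{SJ} with a suitable version of the limit; compare \cite{Ko} for a simple alternative.

\begin{proposition}
If a compact pair satisfies (H1), then $\Lambda_b=(0,1)$.
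\end{proposition}

\begin{proof}
If $D_n\downarrow\emptyset$ had a positive limit for $\rho_1$ and $D'_n\downarrow\emptyset$ had a positive limit for $\rho_2$, then $D_n\cup D'_n$ would violate (H1). So one of the two families is uniformly countably additive. Such a family is dominated by a probability measure $K$ \cite[IV.9.1--2]{DS}.

Fix $\alpha\in(0,1)$. By the Koml\'os theorem and convexity, there are tests $X_n$ which converge $K$-almost surely and satisfy $\rho_1(X_n)\leq\alpha$ and $\rho_2(1-X_n)\to\beta(\alpha)$. Put $X=\liminf_nX_n$ if $K$ dominates $\QQ$, and $X=\limsup_nX_n$ otherwise. Apply bounded convergence to the dominated family and Fatou's lemma to the other one. This gives $\rho_1(X)\leq\alpha$ and $\rho_2(1-X)\leq\beta(\alpha)$.
\end{proof}

\end{document}
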